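# Blind Spots of Thresholding Orthogonal Matching Pursuit on Oversampled Fourier Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Novikov showed that Thresholding Orthogonal Matching Pursuit (TOMP) can locate separated point sources exactly when neighboring pixels are coherent. We determine how many sources such a guarantee can cover in one-dimensional periodic Fourier imaging, with $N$ measurements and a mesh of $h$ Rayleigh lengths. We assume that the point spread function is close to sinc and has small far sidelobes, and that the window is much longer than $N$ times the source separation. For $h\le h_0<1$, every such array admits a noise-free scene of at most $2+Ch\sqrt N$ separated sources, with bounded dynamic range, whose brightest source TOMP never selects. This holds for every threshold, and hence for OMP with unlimited iterations. The constants depend only on $h_0$, and explicit arrays show that the order $h\sqrt N$ is sharp. For random arrays, the known guarantee of order $N/\log^4N$ sources at $h=1$ drops to $O(\sqrt N)$ at every fixed $h<1$.

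**Key words.** Array imaging, OMP, vicinity, oversampling, lower bounds

**AMS subject classifications.** 94A12, 94A08, 42C30

## 1. Introduction

In array imaging one seeks a sparse vector $\rho$ from data

$$b=\mathcal A\rho+e,\qquad \mathcal A\in\mathbb C^{N\times K},$$

where each column of $\mathcal A$ belongs to a pixel and $e$ is noise. When the mesh $h$, measured in Rayleigh lengths, is small, adjacent columns are almost parallel. Le and Novikov [6] collect the columns correlated with a source into its *vicinity*. They prove that TOMP finds the support exactly when different vicinities interact weakly, and they propose weakening their hypotheses as a direction for research. On a fine grid those hypotheses allow about $h^2\sqrt N/\gamma$ sources, where $\gamma$ is the dynamic range.

One might hope for a large improvement, at least if extra pixels are tolerated in the output. TOMP is not told the number of sources, so it can continue after a wrong selection. For $h=1$, extra iterations are known to repair such errors for nearly $N$ sources [15]. We show that this breaks down on every finer grid. The precise statements are Theorems 5.1 and 5.2.

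**Theorem 1.1 (Informal).** *Consider one-dimensional periodic Fourier imaging with mesh $h\le h_0<1$ and an array that is regular in the sense of Definition 2.1. There is a scene of $O(1+h\sqrt N)$ separated sources whose brightest source is never selected, however long TOMP runs. For suitable regular arrays, TOMP recovers all separated scenes of $ch\sqrt N$ sources exactly.*

Thus the factor $h^2/\gamma$ can be improved to $h$, and no further. The obstruction is present even at $h=0.999$, where adjacent columns are almost orthogonal.

Section 2 sets up the model, section 3 reviews earlier work, and section 4 recalls the algorithm. The results are stated in section 5, applied to two families of arrays in section 6, and proved in section 7.

## 2. Passive Array Imaging

Let $0<h\le1$ and $W=Kh$. The image window is the periodic grid $\Gamma=h\mathbb Z/W\mathbb Z$. We represent pixels by points of $(-W/2,W/2]$ and write $|t|_W$ for the distance from $t$ to $W\mathbb Z$.

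An *array* consists of distinct frequencies $\xi_1,\dots,\xi_N\in W^{-1}\mathbb Z\cap(-\frac12,\frac12]$ and weights $0<w_r\le2/N$ with sum one. The columns of $\mathcal A$ are the unit vectors

$$a(y)=\big(\sqrt{w_r}\,e^{2\pi i\xi_ry}\big)_{r=1}^N,\qquad y\in\Gamma .$$

Up to phase factors that do not affect TOMP, this is the far-field model of cross-range imaging with a thinned linear array. It also describes range imaging with bandwidth $B$, where the unit of length is the wave speed divided by $B$. The experiments in [6] have $h=1/2$ in range.

Inner products are conjugate-linear in the first argument. The *point spread function* is

$$\varphi(t)=\sum_rw_re^{2\pi i\xi_rt},\qquad\text{so that}\quad\langle a(y),a(z)\rangle=\varphi(z-y).$$

A filled aperture corresponds to $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. A scene $\rho$ is *$\Delta$-separated* if distinct sources satisfy $|y-z|_W\ge\Delta$.

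**Definition 2.1 (Regular array).** Let $0<\delta\le1/10$ and $\Delta\ge1$. An array is *$(\delta,\Delta)$-regular* if

- (R1) $|\varphi(t)-\operatorname{sinc}t|\le\delta$ for $|t|\le W/2$;
- (R2) $|\varphi(t)|\le\delta/\log K$ for $|t|_W\ge\Delta/2$;
- (R3) $N\Delta\le\delta W$.

Condition (R1) says that the array samples its aperture evenly. Condition (R2) is a weak form of the bound $c/\sqrt N$ between vicinities assumed in [6, (5.2)]. Condition (R3) says that the problem is strongly underdetermined. We also set

$$\mu=\sup_{|t|_W\ge\Delta/2}\max\{|\varphi(t)|,|\varphi'(t)|\}.$$

## 3. Earlier Results on Greedy Recovery

Vicinities come from [7] and from the coherence bands of Fannjiang and Liao [3], who prove approximate localization for a band-excluded OMP.

Tropp's exact recovery condition [14] governs recovery of $M$ sources in $M$ steps. Rauhut [10] showed that uniform recovery of this kind needs $N\gtrsim M^{3/2}$ random Fourier measurements. His obstruction is a wrong first selection. Zhang [15] showed that, under the restricted isometry property, $O(M)$ iterations overcome it. A wrong selection therefore does not by itself imply that a source is lost.

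The work closest to our mechanism is that of Soussen, Gribonval, Idier and Herzet [12]. They ask which sets OMP can reach, and they exhibit supports that it cannot recover in $M$ steps. They count delayed recovery as failure, whereas we must rule it out.

For continuous dictionaries, Elvira et al. [2] identify special kernels that permit exact recovery. Han, Huang, Wang and Zhang [5] show that continuous OMP can fail when the dynamic range is large compared with the separation. In our scenes the sources lie on the grid, and the dynamic range does not depend on the separation. We know of no earlier lower bound for separated scenes that allows unlimited iterations.

The proofs borrow several ideas: compactness arguments from sampling theory [8], the argument behind Szegő's periodicity theorem for finite-valued sequences, and Maurey's empirical method [9]. Rapidly decaying coefficients are used to prescribe an order of selection, as in [12]. The positive result follows Tropp's induction [14].

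## 4. Thresholding Orthogonal Matching Pursuit

Given $\tau\ge0$, TOMP [6] starts from $\Omega^0=\emptyset$ and $b^0=b$ and repeats three steps.

1. Form $f_m(y)=\langle a(y),b^m\rangle$, and stop if $\max_\Gamma|f_m|\le\tau\|b^m\|_2$.
2. Obtain $\Omega^{m+1}$ by adding to $\Omega^m$ a pixel that maximizes $|f_m|$.
3. Let $b^{m+1}$ be the projection of $b$ onto the orthogonal complement of the selected columns.

For $\tau=0$ this is OMP run until the residual vanishes.

Let $\mathcal B$ be the space of entire functions of exponential type at most $\pi$ that are bounded on $\mathbb R$, and put $\|f\|_h=\sup_{j\in\mathbb Z}|f(jh)|$. Each $f_m$ extends to a function in $\mathcal B$ that vanishes on $\Omega^m$, and $\|f_m\|_h=\max_\Gamma|f_m|$.

Suppose that no nonzero $f\in\mathcal B$ vanishing on $\Omega^m$ attains $\|f\|_h$ at a certain pixel. Then that pixel can never be selected afterwards. We call it a *blind spot*.

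## 5. Main Results

**Theorem 5.1 (The brightest source is lost).** *Let $0<h_0<1$. There are constants $\epsilon,\delta\in(0,1/10]$ and $C$, depending only on $h_0$, with the following property. For every $h\le h_0$ and every $(\delta,\Delta)$-regular array, there is a $\Delta$-separated scene $\rho$ with*

$$M\le2+Ch\sqrt N$$

*sources such that:*

- *$\rho(0)=1$, and all other sources have modulus $\epsilon$;*
- *on the data $b=\mathcal A\rho$, TOMP never selects the pixel $0$, for any $\tau\ge0$ and any rule for breaking ties.*

Any image $\hat\rho$ supported on the output therefore has $\|\hat\rho-\rho\|_\infty\ge\|\rho\|_\infty$. The data need not be ambiguous. If $K$ is prime, any $N$ columns are independent [13], so $\rho$ is the unique sparsest solution once $M\le N/2$.

**Theorem 5.2 (Matching recovery).** *Consider a $(1/10,\Delta)$-regular array and a $\Delta$-separated scene with $M\ge1$ sources and smallest modulus $\rho_{\min}$. Suppose that*

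$$M\mu\le\frac h{50},\qquad M\tau^2\le\frac14,\qquad\tau\|e\|_2\le\frac{h\rho_{\min}}{100}.$$

*If $e=0$, TOMP returns exactly $\operatorname{supp}\rho$. If the direction of $e$ is uniform on the complex unit sphere, it does so with probability at least $1-4Ke^{-\tau^2N}$.*

For comparison, apply [6, (5.3)] to the pixel next to a source, with $h$ small and coherence of order $N^{-1/2}$ between vicinities. Since $1-|\varphi(h)|\le\pi^2h^2/2$, that condition requires $M\lesssim h^2\sqrt N/\gamma$ and $\tau\|e\|_2\lesssim h^2\rho_{\min}$.

Theorem 5.1 rests on a proposition about the filled aperture. In $H=L^2[-\frac12,\frac12]$, let $s_j(\xi)=e^{2\pi ijh\xi}$ for $j\in\mathbb Z$. Given integers $j_1,j_2,\dots$, let $Q_m$ be the projection onto the orthogonal complement of $s_{j_1},\dots,s_{j_m}$.

**Proposition 5.3 (OMP can be steered into a blind spot).** *Let $0<h<1$. There are distinct nonzero integers $j_1,\dots,j_n$, a vector $x=\sum_{k=1}^nc_ks_{j_k}$, and $\alpha>0$ such that:*

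*(a) for $0\le m<n$ and $l\ne j_{m+1}$,*
$$|\langle s_{j_{m+1}},Q_mx\rangle|\ge|\langle s_l,Q_mx\rangle|+\alpha;$$

*(b) for all $h'$ near $h$, every nonzero $f\in\mathcal B$ that vanishes at $j_1h',\dots,j_nh'$ satisfies $|f(0)|<\|f\|_{h'}$.*

Sets with property (b) are easy to find. The difficulty is to find one that OMP reaches. We then show that $O(\sqrt N)$ faint, distant sources can cancel the image of a bright source and imitate the image of $x$.

## 6. Two Families of Arrays

Take $\Delta=\sqrt N$. Let $M^*$ be the largest $M\le N$ such that TOMP, with $\tau=0$ and no noise, selects all sources of every $\Delta$-separated scene with at most $M$ sources. Any number of false selections is permitted.

**Corollary 6.1 (Random arrays).** *Fix $h\in(0,1]$. Let $K=\lceil N^2/h\rceil$ and $w_r=1/N$, and choose the frequencies as a uniformly random $N$-subset of the allowed set. With probability tending to one as $N\to\infty$,*

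$$M^*\ge\frac{cN}{\log^4N}\quad\text{if }h=1,\qquad c\sqrt{\frac N{\log N}}\le M^*\le C\sqrt N\quad\text{if }h<1,$$

*where $c,C>0$ depend only on $h$.*

*Proof.* The case $h=1$ is known. The restricted isometry constant of order $13M$ is below $1/6$ with probability $1-o(1)$ when $N\ge CM\log^4K$ [4, Theorem 12.31]. (We condition the independent rows of that theorem on being distinct, an event of probability at least $1/2$.) OMP then recovers every $M$-sparse vector within $12M$ iterations [4, Theorem 6.25].

Let $h<1$. The mean of $\varphi$ is a normalized Dirichlet kernel. On $|t|\le W/2$ it equals $\operatorname{sinc}t+O(1/W)$, and its derivative is $O(1/|t|)$. Apply Hoeffding's inequality for sampling without replacement on a net of spacing $1/N$. With probability $1-o(1)$, both $\varphi$ and $\varphi'$ are uniformly within $O(\sqrt{\log N/N})$ of their means. The array is then regular for any fixed $\delta$, and $\mu=O(\sqrt{\log N/N})$. Theorems 5.1 and 5.2 apply. ∎

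**Corollary 6.2 (The order is sharp).** *Fix $h_0<1$. For every sufficiently large prime $p$, with $N=p+1$ and $N^{-1/2}\le h\le h_0$, there is an explicit array satisfying the hypotheses of Theorem 5.1 for which*

$$\lfloor ch\sqrt N\rfloor\le M^*\le1+Ch\sqrt N .$$

*Here $c,C>0$ depend only on $h_0$.*

*Proof.* Put $P=p^2+p+1$. A Singer difference set [11] gives $N$ integers $m$ with $|m|\le(P-1)/2$, forming a set $D$, such that

$$\Big|\sum_{m\in D}e^{2\pi imk/P}\Big|=\sqrt p\qquad\text{whenever }P\nmid k.$$

Take $\delta$ from Theorem 5.1. Fix a smooth function $\psi\le3/2$, positive on $(-\frac12,\frac12)$ and zero elsewhere, with $\int\psi=1$ and $\int_{-1/2}^{1/2}|\psi-1|\le\delta/2$. Let $K=\lfloor P/h\rfloor$, so that $P-1<W\le P$. Use the frequencies $m/W$, $m\in D$, with weights proportional to $\psi(m/P)$.

The function $\Psi(s)=\int\psi(\xi)e^{2\pi i\xi s}d\xi$ is Schwartz and lies within $\delta/2$ of sinc. Expanding $\psi(\xi)e^{2\pi i\xi s}$ in a Fourier series gives, for $|s|\le P/2$,

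$$\sum_{m\in D}\psi(m/P)e^{2\pi ims/P}=\sum_{k\in\mathbb Z}\Psi(s-k)\sum_{m\in D}e^{2\pi imk/P}=N\Psi(s)+O(\sqrt N).$$

The same estimate holds after differentiating in $s$. Hence the weights are at most $2/N$, and $\varphi(t)=\Psi(tP/W)+O(N^{-1/2})$ on $|t|\le W/2$, together with its first derivative. For large $p$ the array is $(\delta,\sqrt N)$-regular, and $\mu=O(N^{-1/2})$. Apply Theorems 5.1 and 5.2. ∎

For these arrays, vicinities defined at any level above $\mu$ lie within $\Delta/2$ of their sources. The scenes of Theorem 5.1 therefore satisfy the incoherence condition [6, (5.2)] with a bounded constant.

## 7. Proofs of the Main Results

We use the following classical inequalities for $f\in\mathcal B$ and $h<1$; see [1, 8]:

$$|f(z)|\le e^{\pi|\operatorname{Im}z|}\sup_{\mathbb R}|f|,\qquad\sup_{\mathbb R}|f'|\le\pi\sup_{\mathbb R}|f|,\qquad\sup_{\mathbb R}|f|\le\frac{\|f\|_h}{\cos(\pi h/2)}.\tag{7.1}$$

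By Montel's theorem, $\{f\in\mathcal B:\|f\|_h\le1\}$ is compact under locally uniform convergence.

### 7.1. Proof of Proposition 5.3

For $v\in H$, the function $\hat v(z)=\int v(\xi)e^{-2\pi i\xi z}d\xi$ belongs to $\mathcal B$, and $\hat v(jh)=\langle s_j,v\rangle$. Parseval's identity on an interval of length $1/h$ gives

$$\sum_{j\in\mathbb Z}|\langle s_j,v\rangle|^2=\|v\|^2/h.\tag{7.2}$$

**Lemma 7.1.** *There is an integer $L=L(h)$ such that, if $f\in\mathcal B$ vanishes at $L$ consecutive points of $h\mathbb Z$, then $|f|\le\|f\|_h/4$ at the two adjacent grid points.*

*Proof.* Otherwise translation, reflection and compactness give $f\in\mathcal B$ with $|f(0)|\ge1/4$ that vanishes at $h,2h,\dots$. The function $f(hz)$ has type at most $\pi h<\pi$. By Carlson's theorem [1] it is zero, a contradiction. ∎

Call $j$ *admissible* after $j_1,\dots,j_m$ if

$$|\langle s_l,Q_ms_j\rangle|<\|Q_ms_j\|^2\qquad\text{for all }l\ne j.$$

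An admissible index differs from $j_1,\dots,j_m$. The left side tends to zero as $|l|\to\infty$, so the inequality holds with a positive margin.

**Lemma 7.2.** *There is an infinite sequence $j_1,j_2,\dots$, each term admissible after its predecessors, that meets every residue class modulo every positive integer, and for which $\{s_{j_k}\}$ is complete in $H$.*

*Proof.* For fixed $m$, we have $\|Q_ms_j-s_j\|\to0$ as $|j|\to\infty$, because $s_j\to0$ weakly. Also $\sup_{k\ne0}|\operatorname{sinc}(kh)|<1$. Hence every index of sufficiently large modulus is admissible.

Enumerate all residue classes. At odd steps, choose an admissible index in the next class. At even steps, choose an admissible index of least modulus.

The projections $Q_m$ converge strongly to a projection $Q$, and we must show that $Q=0$. Suppose not, and put $v_j=Qs_j$. By (7.2), some $v_j$ is nonzero, and

$$\sum_l|\langle v_l,v_j\rangle|^2\le1/h\qquad\text{for every }j.\tag{7.3}$$

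For $v_j\ne0$, the set $I(j)=\{l:|\langle v_l,v_j\rangle|\ge\|v_j\|^2\}$ is finite and contains $j$. Each $l\in I(j)$ has $\|v_l\|\ge\|v_j\|$, with equality only if $v_l$ is a unimodular multiple of $v_j$.

We claim that for some $j$ with $v_j\ne0$, equality holds throughout $I(j)$. Otherwise there is an infinite chain $l_{k+1}\in I(l_k)$ with strictly increasing norms. Choose unimodular multiples $u_k$ of $v_{l_k}$ with $\langle u_{k+1},u_k\rangle\ge\|u_k\|^2$. The norms increase to some $\sigma\in(0,1]$, and

$$\|u_{k+1}-u_k\|^2\le\|u_{k+1}\|^2-\|u_k\|^2\longrightarrow0.$$

For each fixed $R$, it follows that $\sum_{r=1}^R|\langle u_{k+r},u_k\rangle|^2\to R\sigma^4$ as $k\to\infty$. The indices $l_k$ are distinct, so this contradicts (7.3) when $R$ is large. The claim follows.

Fix such a $j$, and write $I=I(j)$. For $k\in I$ and $l\notin I$, the difference $\|v_k\|^2-|\langle s_l,v_k\rangle|$ is bounded below by a positive constant. Since $I$ is finite, strong convergence gives, for all large $m$,

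$$|\langle s_l,Q_ms_k\rangle|<\|Q_ms_k\|^2\qquad(k\in I,\ l\notin I).$$

Choose $k\in I$ to maximize $\|Q_ms_k\|$. No index $l\in I$ is ever selected, because $v_l\ne0$. Finite sets of distinct exponentials are independent, so $Q_ms_l$ and $Q_ms_k$ are independent for $l\in I\setminus\{k\}$. The strict Cauchy–Schwarz inequality now gives the displayed inequality for these $l$ as well. Thus $k$ is admissible.

Consequently every sufficiently late even step chooses an index of modulus at most $\max_{l\in I}|l|$. This is impossible, since the chosen indices are distinct. ∎

*Proof of Proposition 5.3.* Take the sequence from Lemma 7.2. Write $J_n=\{j_1,\dots,j_n\}$ and $J=\bigcup_nJ_n$.

*Step 1: $J\ne\mathbb Z$.* Otherwise let $j_k$ be the last element of $\{0,\dots,2L\}$ to appear. The function $f=\widehat{Q_{k-1}s_{j_k}}$ vanishes at $L$ consecutive grid points adjacent to $j_kh$. By admissibility, $|f(j_kh)|=\|f\|_h>0$. This contradicts Lemma 7.1.

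*Step 2: a blind spot appears at a finite stage.* We claim that there are $j_0\notin J$ and $n$ such that no $f\in\mathcal B$ vanishing on $hJ_n$ has $f(j_0h)=1=\|f\|_h$. Suppose not, and put

$$X=\{f\in\mathcal B:f=0\text{ on }hJ\}.$$

By compactness, for every $j\notin J$ there is $F_j\in X$ with $F_j(jh)=1=\|F_j\|_h$.

The space $X$ has dimension at most one. Indeed, otherwise some nonzero $f\in X$ would vanish at $z=i$. By the Paley–Wiener theorem, $f(z)/(z-i)=\hat v(z)$ for a nonzero $v\in H$. This $v$ would be orthogonal to every $s_j$ with $j\in J$, contrary to completeness.

Fix $j_0\notin J$ and put $F=F_{j_0}$. Every $F_j$ is a unimodular multiple of $F$, so $|F(jh)|=1$ for all $j\notin J$. The function $\overline{F(\bar z)}$ belongs to $X$ and agrees with $F$ at $j_0h$. It therefore equals $F$, and

$$F(jh)\in\{-1,0,1\}\qquad\text{for all }j\in\mathbb Z.$$

Two blocks of $L$ consecutive values of this sequence coincide, say at offset $q\ge1$. The function $F(z+qh)-F(z)$ then vanishes at $L$ consecutive grid points. On the grid it is integer-valued and bounded by $2$. Lemma 7.1 forces it to vanish at the two adjacent points, and by induction on the whole grid.

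So $F(jh)$ has period $q$. But $J$ meets the class of $j_0$ modulo $q$, which gives $F(j_0h)=0$. This contradiction proves the claim.

*Step 3: property (b).* Translate all indices so that $j_0=0$; this preserves admissibility. If (b) failed along a sequence $h'\to h$, we could normalize the offending functions by $f(0)=1=\|f\|_{h'}$. By (7.1), a subsequence would converge to a function excluded by Step 2.

*Step 4: property (a).* The vectors $z_k=Q_{k-1}s_{j_k}$ are the Gram–Schmidt orthogonalization of the $s_{j_k}$. For $x=\sum_{k=1}^n\sigma^kz_k$ we have

$$Q_mx=\sigma^{m+1}\big(z_{m+1}+O(\sigma)\big),\qquad0\le m<n.$$

Each $j_{m+1}$ is admissible with a positive margin, so (a) holds for small $\sigma>0$. ∎

### 7.2. Imitation by distant sources

Consider a $(\delta,\Delta)$-regular array. Let $v\in\mathbb C^N$ satisfy $|v_r|\le B\sqrt{w_r}$ for all $r$, and define

$$u(t)=\frac1K\sum_rw_r^{-1/2}v_re^{-2\pi i\xi_rt},\qquad t\in\Gamma.$$

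The frequencies give distinct characters of $\Gamma$. Orthogonality yields

$$\sum_tu(t)a(t)=v,\qquad\|u\|_\infty\le\frac{BN}K,\qquad\|u\|_2^2\le\frac{B^2N}K,$$

and also $\sum_t|\langle a(t),z\rangle|^2\le2K\|z\|_2^2/N$ for $z\in\mathbb C^N$. At most $3\Delta/h$ pixels lie within distance $\Delta$ of a given pixel $y$. Cauchy–Schwarz and (R3) therefore give

$$\|u\|_1\le B\sqrt N,\qquad\sum_t|u(t)|\,|\langle a(t),z\rangle|\le\sqrt2B\|z\|_2,\qquad\sum_{|t-y|_W<\Delta}|u(t)|\le3B\delta.\tag{7.4}$$

**Lemma 7.3.** *Let $0<\epsilon\le1$ and $\delta\le\epsilon^2/(100(1+B)^2)$. Include each pixel $t$ with $|t|_W\ge\Delta$ in a set $T$ independently, with probability $p_t=|u(t)|/\epsilon$. Put*

$$g=\epsilon\sum_{t\in T}\frac{u(t)}{|u(t)|}\,a(t).$$

*With probability at least $1/2$, the set $T\cup\{0\}$ is $\Delta$-separated,*

$$|T|\le8B\sqrt N/\epsilon,\qquad\text{and}\qquad\|\mathcal A^*(g-v)\|_\infty\le3\epsilon.$$

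*Proof.* By (7.4), $p_t\le1$, and Markov's inequality bounds $|T|$ as stated with probability at least $7/8$. The expected number of pairs in $T$ at distance less than $\Delta$ is at most

$$\frac{3\Delta}h\sum_tp_t^2\le\frac{3B^2\delta}{\epsilon^2}<\frac18.$$

Fix $y\in\Gamma$, and split $\langle a(y),g-v\rangle$ into three parts.

The first comes from the points of $T$ with $|t-y|_W<\Delta/2$. When $T$ is separated there is at most one, and it contributes at most $\epsilon$.

The second consists of the terms $-u(t)\varphi(t-y)$ with $|t|_W<\Delta$ or $|t-y|_W<\Delta/2$. By (7.4), it contributes at most $6B\delta\le\epsilon$.

The remainder $Z_y$ is a sum of independent centered variables. Put $\nu=\delta/\log K$. By (R2), each summand has modulus at most $\epsilon\nu$. By (7.4), the total variance is at most $\sqrt2B\epsilon\nu$. Bernstein's inequality for the real and imaginary parts gives

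$$\mathbb P(|Z_y|>\epsilon)\le4\exp\Big(-\frac{\epsilon}{6(1+B)\nu}\Big)\le4K^{-16}.$$

A union bound over the $K$ pixels adds less than $1/8$ to the failure probability. ∎

We also need two estimates on the main lobe of a regular array:

$$\|a(t)-a(0)\|_2\le\pi|t|,\qquad1-|\varphi(t)|\ge\tfrac14\min(t^2,1)\qquad(|t|\le W/2).\tag{7.5}$$

The first follows from $|\xi_r|\le1/2$. For $|t|\ge1/2$, the second follows from (R1), since $2/\pi+1/10<3/4$. For $0<|t|<1/2$, choose an integer $m$ with $1/2\le m|t|\le1$. The function

$$d(t)=\min_{|\zeta|=1}\|a(t)-\zeta a(0)\|_2=\sqrt{2-2|\varphi(t)|}$$

is subadditive. Hence $d(t)^2\ge d(mt)^2/m^2\ge t^2/2$, as required.

### 7.3. Proof of Theorem 5.1

Put $h_1=10^{-8}$. We treat two ranges of $h$. Each argument works for every sufficiently small $\epsilon$, with $\delta$ then chosen sufficiently small. The constants can therefore be chosen in common.

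**The range $h_1\le h\le h_0$.** Fix $h_*$ in this interval, and apply Proposition 5.3 with mesh $h_*$. By compactness of the interval, it suffices to prove the theorem for $h$ near $h_*$.

Let $y_k=j_kh$. Apply Lemma 7.3 with

$$v=\sum_{k=1}^nc_ka(y_k)-a(0),\qquad B=1+\sum_{k=1}^n|c_k|.$$

The vector $b=a(0)+g$ is the data of a scene of the required form, with at most $1+8B\sqrt N/\epsilon\le Ch\sqrt N$ sources. Moreover,

$$\Big|f_0(y)-\sum_kc_k\varphi(y_k-y)\Big|\le3\epsilon\qquad(y\in\Gamma).\tag{7.6}$$

Since $W\ge1/\delta$, we may assume that $|y_k|\le W/4$. Periodicity and (R1) give $|\varphi(t)-\operatorname{sinc}t|\le\delta+2/W\le3\delta$ for $|t|\le3W/4$. Also $|t\operatorname{sinc}'t|\le2$. Thus, for every pixel $y=jh$,

$$\big|\varphi(y_k-y)-\operatorname{sinc}((j_k-j)h_*)\big|\le3\delta+2|\log(h/h_*)|.\tag{7.7}$$

Suppose that TOMP has selected $y_1,\dots,y_m$, where $m<n$, and let $G_m$ be the Gram matrix of these columns. Then

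$$f_m(y)=f_0(y)-\sum_{k,l\le m}\varphi(y_k-y)\,(G_m^{-1})_{kl}\,f_0(y_l).$$

The ideal correlation $\langle s_j,Q_mx\rangle$ is given by the same formula with the sinc kernel, and its Gram matrix is invertible. By (7.6) and (7.7), when $\delta$ and $|\log(h/h_*)|$ are small,

$$\max_{jh\in\Gamma}\big|f_m(jh)-\langle s_j,Q_mx\rangle\big|\le C_*\big(\epsilon+\delta+|\log(h/h_*)|\big),$$

where $C_*$ depends only on $h_*$. Make the right side smaller than $\alpha/2$. Proposition 5.3(a) then shows that TOMP either stops or selects $y_{m+1}$.

None of $y_1,\dots,y_n$ is $0$. Once they have been selected, Proposition 5.3(b) applies to every later nonzero $f_m$. Hence $0$ is never selected.

**The range $h\le h_1$.** Here one wrong selection suffices. If a nonzero $f\in\mathcal B$ vanishes at a real point $y_1$ with $|y_1|\le1/4$, then (7.1) gives

$$|f(0)|\le\frac{\pi}{4\cos(\pi h/2)}\|f\|_h<\|f\|_h.$$

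We will make the first selection satisfy $0<|y_1|<1/4$.

Let $\epsilon\le10^{-3}$ and $\theta=|\varphi(h)|$. Choose $|\zeta|=1$ with $\zeta\varphi(h)=\theta$, and put $q=\zeta a(h)-\theta a(0)$. Then $q\perp a(0)$, and (7.5) gives

$$\|q\|_2^2=1-\theta^2,\qquad h/2\le\|q\|_2\le\pi h,\qquad|q_r|\le2\pi h\sqrt{w_r}.$$

We seek the data $g$ of at most $1+Ch\sqrt N$ sources of modulus $\epsilon$, separated from each other and from $0$, such that

$$\|\mathcal A^*g\|_\infty\le0.004,\qquad|\langle q,g\rangle-\Lambda|\le\Lambda/4\quad\text{for some }\Lambda\ge2\|q\|_2^2.\tag{7.8}$$

If $\epsilon|\langle q,a(t)\rangle|\ge2\|q\|_2^2$ for some pixel with $|t|_W\ge\Delta$, a single source at $t$ with a suitable phase gives (7.8).

Otherwise set $\lambda=10^4$ and $\Lambda=\lambda\|q\|_2^2$. Apply Lemma 7.3 with $v=\lambda q$ and $B=2\pi\lambda h\le1$. With probability at least $1/2$, we obtain the required number and separation of sources, and

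$$\|\mathcal A^*g\|_\infty\le3\epsilon+\pi\lambda h\le0.004.$$

By (7.4), the mean of $\langle q,g\rangle$ differs from $\Lambda$ by at most $3B\delta\|q\|_2\le12\pi\delta\Lambda\le\Lambda/8$. Its variance is at most

$$\sum_{|t|_W\ge\Delta}\epsilon|u(t)|\,|\langle q,a(t)\rangle|^2\le2\|q\|_2^2\cdot\sqrt2B\|q\|_2\le36\Lambda^2/\lambda.$$

By Chebyshev's inequality, it deviates from its mean by more than $\Lambda/8$ with probability less than $1/4$. Some realization therefore satisfies all the requirements.

Now take $b=a(0)+g$. Then $|f_0(0)-1|\le0.004$, whereas (7.5) gives $|f_0(y)|\le63/64+0.004<0.996$ for $|y|\ge1/4$. So every maximizer lies in $(-1/4,1/4)$.

Finally, take the component of $\langle q,g\rangle$ in the direction of $f_0(0)$. By (7.8),

$$|f_0(h)|=|\theta f_0(0)+\langle q,g\rangle|\ge\theta|f_0(0)|+0.7\Lambda>|f_0(0)|,$$

because $(1-\theta)|f_0(0)|\le1.004\|q\|_2^2$. Thus $0$ is not a maximizer. ∎

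### 7.4. Proof of Theorem 5.2

Let $S=\operatorname{supp}\rho$, let $\Pi$ project onto the orthogonal complement of the columns in $S$, and put $e'=\Pi e$. We work on the event that

$$|\langle a(y),e\rangle|\le\tau\|e\|_2,\qquad|\langle a(y),e'\rangle|\le\tau\|\Pi a(y)\|_2\|e'\|_2\qquad\text{for all }y\in\Gamma.\tag{7.9}$$

This is automatic if $e=0$. For a uniform unit vector in $\mathbb C^d$, a fixed coordinate exceeds $\tau$ in modulus with probability $(1-\tau^2)^{d-1}$. Since $\tau^2(M+1)\le1/2$, the event fails with probability at most $2Ke^{-\tau^2(N-M-1)}\le4Ke^{-\tau^2N}$.

The Gram matrix of $S$ has off-diagonal absolute row sums at most $1/50$. Hence $b=\mathcal A_S\tilde\rho+e'$, with $\|\tilde\rho-\rho\|_\infty\le\rho_{\min}/98$.

Suppose that $\Omega^m\subsetneq S$. Then $b^m=\mathcal A_Sx+e'$, where $x=\tilde\rho$ on $S\setminus\Omega^m$. Put $X=\|x\|_\infty$ and $F=\max_S|f_m|$. We have

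$$X\ge0.98\rho_{\min},\qquad F\ge0.98X,\qquad\tau\|e\|_2\le hX/98.$$

If $y$ is at distance at least $\Delta/2$ from $S$, then $|f_m(y)|\le M\mu X+\tau\|e\|_2<F$.

Any other pixel outside $S$ is $y=z+t$, with $z\in S$ and $h\le|t|<\Delta/2$. Put $s=\min(|t|,1)\ge h$. For $z'\in S\setminus\{z\}$, the definition of $\mu$ and (7.5) give

$$|\varphi(z'-y)-\varphi(-t)\varphi(z'-z)|\le(1+\pi)\mu s,\qquad\|\Pi a(y)\|_2\le\pi s.$$

The source $z$ cancels from $f_m(y)-\varphi(-t)f_m(z)$. Using (7.5) and (7.9), we obtain

$$|f_m(y)|\le\Big(1-\frac{s^2}4\Big)F+\Big(\frac{1+\pi}{50}+\frac\pi{98}\Big)shX<F.$$

Every maximizer therefore lies in $S\setminus\Omega^m$. The algorithm does not stop, since

$$\tau\|b^m\|_2\le\tau\sqrt{1.02M}\,X+\tau\|e\|_2<F.$$

After $M$ steps, $\Omega^M=S$ and $b^M=e'$. By (7.9), the algorithm then stops. ∎

## 8. Conclusions

For regular arrays on oversampled Fourier grids, the best uniform guarantee for TOMP covers on the order of $h\sqrt N$ separated sources. Neither the threshold nor the number of iterations can raise this order, because selected pixels remain zeros of a band-limited function and can exclude a true source permanently.

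The lower bound concerns worst-case scenes in a one-dimensional periodic model, so it does not conflict with the successful experiments in [6]. Its constants come partly from compactness, and we obtain no rate as $h_0\to1$. It also leaves room for methods that move or discard earlier selections, such as those of [3, 5].

## References

[1] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[2] C. Elvira, R. Gribonval, C. Soussen, and C. Herzet, *When does OMP achieve exact recovery with continuous dictionaries?*, arXiv:1904.06311.

[3] A. Fannjiang and W. Liao, *Coherence pattern-guided compressive sensing with unresolved grids*, SIAM J. Imaging Sci., 5 (2012), pp. 179–202.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[5] Y. Han, Z. Huang, Y. Wang, and R. Zhang, *Performance analysis of OMP in super-resolution*, arXiv:2208.09111.

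[6] H. Le and A. Novikov, *Thresholding orthogonal matching pursuit for imaging applications*, preprint.

[7] M. Moscoso, A. Novikov, G. Papanicolaou, and C. Tsogka, *Imaging with highly incomplete and corrupted data*, Inverse Problems, 36 (2020), 035010.

[8] A. Olevskii and A. Ulanovskii, *Functions with Disconnected Spectrum: Sampling, Interpolation, Translates*, AMS, 2016.

[9] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[10] H. Rauhut, *On the impossibility of uniform sparse reconstruction using greedy methods*, Sampl. Theory Signal Image Process., 7 (2008), pp. 197–215.

[11] J. Singer, *A theorem in finite projective geometry and some applications to number theory*, Trans. Amer. Math. Soc., 43 (1938), pp. 377–385.

[12] C. Soussen, R. Gribonval, J. Idier, and C. Herzet, *Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares*, arXiv:1111.0522.

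[13] T. Tao, *An uncertainty principle for cyclic groups of prime order*, Math. Res. Lett., 12 (2005), pp. 121–127.

[14] J. A. Tropp, *Greed is good: Algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory, 50 (2004), pp. 2231–2242.

[15] T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory, 57 (2011), pp. 6215–6221.
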